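# Counting the Coatoms in Posets of Linear Graphical Models with Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Some linear structural equation models impose exactly one equality constraint. These models lie directly below the saturated model, and no other irreducible constraint can distinguish them from it. For directed acyclic graphs, the constraints in question are the conditional independences. We determine how many such models there are on $n$ labelled variables for five classes of acyclic graphs with latent confounders. For ancestral graphs we give an exact formula, of order $n^2 4^n$. The number is $n^{(2+o(1))n}$ for maximal arid graphs and $n^{(3+o(1))n}$ for arid graphs. It is $2^{n^2/2+O(n\log n)}$ for bow-free graphs, and $2^{n^2+O(n\log n)}$ when bows are allowed. In the last case there are, to leading order in the exponent, as many constraints as graphs.

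**Keywords:** Structural Equation Model; Mixed Graph; Equality Constraint; Nested Markov Model; Enumeration.

## 1. Introduction

A constraint-based algorithm for causal discovery needs a supply of constraints to test. Without latent confounders, the $\binom n2 2^{n-2}$ conditional independences between pairs of variables are enough. With latent confounders, the supply must also contain Verma constraints and, in linear models, further polynomial equations in the covariances.

Van Ommen and Roelfsema (2026) order the linear models of a class of graphs by inclusion and study the *coatoms*, the maximal models below the saturated one. They point out that a model with a single constraint makes that constraint necessary. They count the coatoms of seven classes by computer for $n=4$ and $n=5$. At $n=5$, the counts for maximal arid, arid and bow-free graphs are 1,640, 3,860 and 8,720, which gives little indication of how these classes compare for large $n$.

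We ask how fast the number of necessary constraints grows, and answer this for all seven classes (Theorem 3). There are three regimes. For ancestral graphs, a constraint is described by two sets of nodes (Section 3). For maximal arid and arid graphs, it is described by an ordering of the nodes together with one or two sequences of node removals, so that the logarithm of the count has order $n\log n$ (Section 4). For bow-free and general graphs, one constraint can determine all but a negligible part of a dense graph, and the logarithm has order $n^2$ (Section 5).

Earlier enumeration results mostly concern equivalence classes of graphs. Schmid and Sly (2022) study the number and size of Markov equivalence classes of directed acyclic graphs. Jahn et al. (2025) show that a random mixed graph has $2^{\Omega(n^2)}$ Markov equivalent graphs in expectation. For four nodes, Shpitser et al. (2012) conjecture a list of the nested Markov classes, and Van Ommen and Mooij (2017) list the algebraic classes. We know of no earlier asymptotic count of constraints other than conditional independences.

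## 2. Preliminaries

### 2.1. Graph Classes

All graphs are *acyclic directed mixed graphs (ADMGs)* on $n$ labelled nodes, with node set $V$. We write $P_v$ for the parents of $v$, and call $v,w$ *siblings* if $v\leftrightarrow w$. The subgraph induced by $S$ is $G[S]$. A *district* is a connected component of the bidirected part, and a *sink* is a node without children.

A *DAG* has no bidirected edges. A *bow-free acyclic path diagram (BAP)* has at most one edge between any two nodes. A graph is *ancestral* if no node is a sibling of one of its ancestors. An ancestral graph is *maximal (a MAG)* if each nonadjacent pair is conditionally independent given some set (Richardson and Spirtes, 2002).

For $R\subseteq V$, call $S\supseteq R$ *$R$-rooted* if $G[S]$ is a single district and all its sinks lie in $R$. A graph is *arid* if, for every $v$, the only $\{v\}$-rooted set is $\{v\}$. An arid graph is *maximal arid (a MArG)* if there is no $\{a,b\}$-rooted set for any nonadjacent $a,b$. These are the definitions of Shpitser et al. (2018), restated without reachable closures. Arid graphs are bow-free.

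### 2.2. Algebraic Models

The model $\mathcal M(G)$ consists of the matrices
$$\Sigma=\phi(\Lambda,\Omega)=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.\tag{1}$$
Here $\Lambda=(\lambda_{pv})$ is supported on the directed edges, and $\Omega$ is positive definite and supported on the diagonal and the bidirected edges. Thus $\Sigma$ is the covariance matrix of variables $X_v=\sum_{p\in P_v}\lambda_{pv}X_p+\epsilon_v$ with $\operatorname{Cov}(\epsilon)=\Omega$.

The *algebraic model* $\overline{\mathcal M}(G)$ is the Zariski closure of $\mathcal M(G)$. It is irreducible, and it is the closure of the image of any nonempty open set of parameters. In particular, it is determined by its points near $I$.

Write $\langle y,z\rangle=y^T\Sigma z$, and let $e_v$ be the unit vectors. If $r_v$ are the columns of $I-\Lambda$, then (1) says that $\Omega_{vw}=\langle r_v,r_w\rangle$. To recover these columns from $\Sigma$, fix a topological order $<$. For each $v$, choose a set $Y_v$ of earlier non-siblings with $|Y_v|=|P_v|$. Define the *residuals* $r_v(\Sigma)$ recursively by
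$$r_v\in e_v+\operatorname{span}\{e_p:p\in P_v\},\qquad \langle r_y,r_v\rangle=0\quad(y\in Y_v).\tag{2}$$
This is a linear system with matrix $\Gamma_v=(\langle r_y,e_p\rangle)_{y\in Y_v,\,p\in P_v}$. Let $U$ be the Zariski open set of $\Sigma$ for which every $\Gamma_v$ is nonsingular. The residuals are rational functions defined on $U$. We write
$$E(S)=\operatorname{span}\{r_v:v\in S\}.$$
The last nonzero entry of $r_v$ is a $1$ in position $v$, so the residuals are linearly independent.

Call a pair of non-siblings $v<w$ *unused* if $v\notin Y_w$. The following is a special case of the half-trek method (Foygel et al., 2012; Van Ommen and Mooij, 2017, Theorem 1).

**Lemma 1** *Suppose that $U$ meets $\mathcal M(G)$. For positive definite $\Sigma\in U$, the following are equivalent: (i) $\Sigma\in\mathcal M(G)$; (ii) $\Sigma\in\overline{\mathcal M}(G)$; (iii) $\langle r_v,r_w\rangle=0$ for all unused pairs. The codimension of $\overline{\mathcal M}(G)$ is the number of unused pairs.*

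**Proof** If $\Sigma=\phi(\Lambda,\Omega)\in U$, the columns of $I-\Lambda$ solve (2), so they are the residuals. Hence the equations in (iii) hold on $\mathcal M(G)\cap U$, and therefore on $\overline{\mathcal M}(G)\cap U$. Given (iii), the residuals and their inner products provide parameters for $\Sigma$, which gives (i). Finally, $\phi$ has a rational left inverse. So the dimension is the number of parameters, which is $n+\binom n2$ minus the number of unused pairs. ∎

For a BAP we always take $Y_v=P_v$. Then $I\in U$, and the unused pairs are the nonadjacent pairs.

Nowzohour et al. (2017, Theorem 1) prove the next lemma for distributional equivalence; see also Van Ommen (2024). We include a proof of the algebraic version.

**Lemma 2** *If $G$ is a BAP, then $\overline{\mathcal M}(G)$ determines $\overline{\mathcal M}(G[S])$ for every $S\subseteq V$.*

**Proof** Take a block diagonal matrix $\Sigma=\Sigma_S\oplus I$ near $I$. The residuals of $G[S]$ at $\Sigma_S$, together with $e_v$ for $v\notin S$, solve (2) for $G$. By Lemma 1, $\Sigma\in\overline{\mathcal M}(G)$ iff $\Sigma_S\in\overline{\mathcal M}(G[S])$. ∎

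### 2.3. Coatoms

A *coatom* of a class $\mathcal G$ is a maximal element among the non-saturated algebraic models of graphs in $\mathcal G$. Let $\kappa_n(\mathcal G)$ be the number of coatoms on $n$ nodes. By irreducibility, a model of codimension one is a coatom of every class in which it occurs. Its ideal is generated by one irreducible polynomial, which is its necessary constraint. Logarithms are to base 2.

**Theorem 3** *For $n\ge2$, $\kappa_n(\mathcal G)$ is as in the last column of Table 1. The same formulas hold for the number of models of codimension one.*

Table 1: Numbers of coatoms. The values for $n=4,5$ are from Van Ommen and Roelfsema (2026), who note that their ADMG counts could be overestimates.

| Class | $n=4$ | $n=5$ | $\kappa_n$ |
|---|---|---|---|
| DAG, MAG | 24 | 80 | $\binom n2\,2^{n-2}$ |
| ancestral | 36 | 260 | $\binom n2\,(4^{n-2}-2\cdot3^{n-2}+2^{n-1})$ |
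| MArG | 84 | 1,640 | $2^{2n\log n+O(n\log\log n)}$ |
| arid | 120 | 3,860 | $2^{3n\log n+O(n\log\log n)}$ |
| BAP | 120 | 8,720 | $2^{n^2/2+O(n\log n)}$ |
| ADMG | 135 | 43,565 | $2^{n^2+O(n\log n)}$ |

The first row is known. Every non-saturated MAG model satisfies a conditional independence, and each such constraint defines a distinct DAG model of codimension one. We prove the other five rows. All models exhibited in the lower bounds have codimension one, which gives the second sentence of the theorem.

## 3. Ancestral Graphs

For distinct nodes $a,b$ and sets $A,B\subseteq V\setminus\{a,b\}$, define a graph $G_{A,B}$. It has edges from $A$ to $a$ and from $B$ to $b$, and a bidirected edge on every remaining pair except $\{a,b\}$. This graph is ancestral. Its residuals $r_a$ and $r_b$ are those of the ordinary regressions of $a$ on $A$ and of $b$ on $B$, and they are defined for every positive definite $\Sigma$. Its one constraint is $\langle r_a,r_b\rangle=0$.

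Now let $G$ be any ancestral graph with nonadjacent nodes $a,b$. Each $\epsilon_v$ is uncorrelated with the parents of $v$, so it is the regression residual of $v$ on $P_v$. Since $\epsilon_a$ and $\epsilon_b$ are uncorrelated, $\mathcal M(G)\subseteq\mathcal M(G_{P_a,P_b})$. Hence the coatoms are exactly the models of the graphs $G_{A,B}$.

If $A\subseteq B$, then $\langle r_a,r_b\rangle=\langle e_a,r_b\rangle$ is the partial covariance of $a$ and $b$ given $B$. The case $B\subseteq A$ is symmetric. Nested pairs $(A,B)$ therefore give $2^{n-2}$ models for each $\{a,b\}$.

We use Lemma 2 to show that there are no other coincidences. Subgraphs on two nodes determine $\{a,b\}$. The subgraph on $\{a,b,c\}$ imposes $\sigma_{ab}=0$ iff $c\notin A\cup B$, so $A\cup B$ is determined.

For distinct $c,d\in A\cup B$, consider the subgraph on $\{a,b,c,d\}$. Take unit variances, $\sigma_{ac}=\sigma_{cd}=\sigma_{db}=s$ for small $s\neq0$, and $\sigma_{ad}=\sigma_{cb}=0$. The constraint becomes
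$$\sigma_{ab}=\begin{cases}-s^3&\text{if }c\in A\setminus B,\ d\in B\setminus A,\\ 0&\text{if }d\in A\setminus B,\ c\in B\setminus A,\\ -s^3/(1-s^2)&\text{otherwise.}\end{cases}$$
So the model determines $(A\setminus B)\times(B\setminus A)$. This product is nonempty exactly when $(A,B)$ is not nested, and then the product and $A\cup B$ determine $(A,B)$.

There are $4^{n-2}-2\cdot3^{n-2}+2^{n-2}$ non-nested pairs. Adding the $2^{n-2}$ conditional independences gives the second row of Table 1. The formula reproduces the computed values 36 and 260.

## 4. Arid and Maximal Arid Graphs

### 4.1. Reductions

A *reduction of $G$ to $v$* is a sequence $V=S_0\supsetneq S_1\supsetneq\dots\supsetneq S_k=\{v\}$ in which each step has one of two types. A *sink step* removes one sink of $G[S_i]$. A *district step* removes one district of $G[S_i]$. The types are part of the data. These are the operations used by Tian and Pearl (2002) to derive constraints, and they underlie the nested Markov property (Richardson et al., 2023). The following is a form of the standard description of reachable sets.

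**Lemma 4** *(i) There is a reduction to $b$ iff $\{b\}$ is the only $\{b\}$-rooted set. (ii) If $G$ is arid and $a\ne b$, there is a reduction to $b$ that removes $a$ in a district step iff there is no $\{a,b\}$-rooted set.*

**Proof** If $S_i\ni b$ is not $\{b\}$-rooted, it has a district without $b$ or a sink other than $b$, and the reduction can continue. If $S_i\supseteq\{a,b\}$ is not $\{a,b\}$-rooted, it has a district without $b$ or a sink other than $a$ and $b$. So in (ii) we can continue until $a$ leaves in a district step, and then finish using aridity.

Conversely, let $S\ne\{b\}$ be $\{b\}$-rooted or $\{a,b\}$-rooted, and consider the first step that removes a node of $S$. A district step would remove all of $S$, including $b$. So it is a sink step, and it removes a sink of $G[S]$ other than $b$. In (i) there is no such sink. In (ii) it would be $a$, which leaves in a district step. ∎

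A BAP is *complete* if all pairs of nodes are adjacent. The next lemma is the reason that arid graphs have few constraints.

**Lemma 5** *Let $K$ be a complete BAP. A topological order and a reduction to $v$ determine the function $r_v$, without further knowledge of $K$.*

**Proof** Fix a positive definite $\Sigma$ near $I$. We have $E(V)=\mathbb R^V$, and we show that $E(S)$ determines the corresponding space after one step from $S$.

Suppose that a sink $x$ is removed. Among the residuals of $S$, only $r_x$ has a nonzero entry at $x$. Hence $E(S\setminus\{x\})=\{z\in E(S):z_x=0\}$.

Suppose that a district $D$ is removed. In a complete BAP, non-siblings are parent and child, so (2) gives $E(D)\perp E(S\setminus D)$. For $u\in S$, the space $E(\{w\in S:w\le u\})$ consists of the vectors in $E(S)$ that vanish after position $u$, so it is known. Apply Gram–Schmidt orthogonalization to this increasing chain of spaces, obtaining vectors $g_u$, $u\in S$. Each space in the chain is the orthogonal sum of its parts in $E(D)$ and $E(S\setminus D)$. Hence $g_u\in E(D)$ for $u\in D$, and $g_u\in E(S\setminus D)$ otherwise. Therefore $E(S\setminus D)=\operatorname{span}\{g_u:u\in S\setminus D\}$.

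At the end we know $E(\{v\})$, and so $r_v$. ∎

### 4.2. Upper Bounds

Lemma 5 concerns complete graphs, so we must show that each coatom comes from a complete graph in a suitable way.

**Lemma 6** *Every arid coatom is the model of a graph $H$ obtained from a complete arid graph $K$ by deleting one edge. The same holds for every MArG coatom, and there the deleted edge can be taken to be directed.*

**Proof** Let $G$ be an arid graph or a MArG that represents the coatom, and fix a topological order. By Lemma 1, $G$ is not complete. Let $b$ be the first node that is nonadjacent to some earlier node $a$, and let $V'=\{v:v\le b\}$. Choose a reduction of $G[V']$ to $b$. If we are in the MArG case, choose it so that $a$ leaves in a district step.

Form $K$ as follows.

- For each $x<b$ that is nonadjacent to $b$, add $x\leftrightarrow b$ if $x$ leaves in a sink step. Add $x\to b$ if $x$ leaves in a district step.
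- For each $v>b$, replace the edges between $v$ and earlier nodes by the edges $p\to v$ for all $p<v$.

Then $K$ is a complete BAP. Let $H$ be $K$ without the edge between $a$ and $b$.

The reduction remains valid in $K[V']$ and $H[V']$. Indeed, a node removed in a sink step has gained no children, and no node of a removed district has gained siblings.

It follows that $K$ and $H$ are arid. Nodes after $b$ have no siblings, so they lie in no rooted set of size at least two. A $\{v\}$-rooted set with $v<b$ lies among the nodes before $b$, where the graphs agree with $G$. The case $v=b$ follows from Lemma 4(i). In the MArG case, Lemma 4(ii) shows that $H$ is a MArG, and the deleted edge is $a\to b$.

Finally, $G[V']$ is a subgraph of $H[V']$, and $H$ places no restriction on the regression of a later node on its predecessors. So $\mathcal M(G)\subseteq\mathcal M(H)$. The model of $H$ has codimension one and that of $G$ is a coatom, so the two algebraic models are equal. ∎

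Near $I$, each $\Sigma$ has unique parameters for $K$. It lies in $\overline{\mathcal M}(H)$ iff the parameter of the deleted edge is zero. In terms of the residuals of $K$, the constraint is
$$(r_b)_a=0\ \text{ if the edge is }a\to b,\qquad \langle r_a,r_b\rangle=0\ \text{ if it is }a\leftrightarrow b.$$
As $K$ is arid, it has reductions to $a$ and to $b$. By Lemma 5, the model is determined by $a$, $b$, the order, and one reduction in the first case or two in the second.

A reduction to a given node is specified by recording the number and type of the step at which each other node leaves. So there are at most $(2n)^n$ of them, and
$$\kappa_n(\text{MArG})\le n^2\,n!\,(2n)^n,\qquad \kappa_n(\text{arid})\le 2n^2\,n!\,(2n)^{2n}.\tag{3}$$
The logarithms of these bounds are $2n\log n+O(n)$ and $3n\log n+O(n)$.

### 4.3. Lower Bounds

To match (3), we construct graphs in which almost every node carries two or three independent labels of about $\log n$ bits each. The labels can be read off using the following test.

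**Lemma 7** *Consider a BAP on $\{a,b,x,q\}$ whose only nonadjacent pair is $\{a,b\}$. Suppose that it contains $q\to b$, $x\leftrightarrow b$, and one of $a\to x$ and $a\leftrightarrow x$. Its model satisfies $\sigma_{ab}\sigma_{qq}=\sigma_{aq}\sigma_{qb}$ iff the edge $x\to q$ is absent.*

**Proof** If $x\to q$ is absent, then $x$ and $b$ are sinks. So $X_a$ and $X_q$ are combinations of $\epsilon_a$ and $\epsilon_q$, which are uncorrelated with $\epsilon_b$. This gives $\sigma_{ab}=\lambda_{qb}\sigma_{aq}$ and $\sigma_{qb}=\lambda_{qb}\sigma_{qq}$, and the equation follows.

If $x\to q$ is present, take unit error variances. Give the three edges at $x$ parameter $1/2$ and the other edges parameter $0$. Then $\sigma_{ab}=0$ and $\sigma_{aq}=\sigma_{qb}=1/4$. ∎

Let $m=\lfloor n/\log n\rfloor$, with $n$ large. Split $V$ into two nodes $a,b$, three sets
$$Z=\{z_1,\dots,z_m\},\qquad T=\{t_1,\dots,t_m\},\qquad W=\{w_1,\dots,w_m\},$$
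and a remainder $F$. Give each $x\in F$ arbitrary labels $i_x,j_x,k_x\in\{0,\dots,m\}$. The edges are as follows.

1. Each of $Z$, $T$ and $W$ is a complete DAG in the order of its indices.
2. We have $x\to z_i$ for $i>i_x$, and $z_i\to x$ for $i\le i_x$. Every node of $Z$ is a parent of every node of $T\cup W\cup\{a,b\}$.
3. We have $x\to t_j$ for $j\le j_x$. Every node of $T$ is a parent of $a$.
4. We have $x\to w_k$ for $k\le k_x$. Every node of $W$ is a parent of $b$.
5. Every remaining pair except $\{a,b\}$ has a bidirected edge.

For a topological order, insert each $x$ into $Z$ at position $i_x$, and continue with $T$, $W$, $a$, $b$.

*The graph is arid.* Suppose that $S\ne\{v\}$ is $\{v\}$-rooted. Nodes of $Z$ have no siblings, so $S$ avoids $Z$. All nodes of $S$ are ancestors of $v$ in $G[S]$. Nodes of $F$ have no parents outside $Z$, so $v\notin F$. By symmetry we may assume $v\in W\cup\{b\}$, and then $S\subseteq F\cup W\cup\{b\}$.

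The set $S$ meets $W$, because either $v\in W$, or $v=b$ has a parent in $S$. Let $w_k$ be its node in $W$ with the smallest index. This node has a sibling in $S$, which must be some $x\in F$ with $k_x<k$. But then $x$ has no child in $S$, so it is a second sink. This is a contradiction.

*The model determines the labels.* For $x\in F$ and $q\in Z\cup W$, Lemma 7 applies to the subgraph on $\{a,b,x,q\}$. For $q\in T$, it applies with $a$ and $b$ interchanged. By Lemma 2, the model tells us in each case whether $x\to q$. These edges determine $i_x$, $j_x$ and $k_x$.

Each graph has one nonadjacent pair, so its model has codimension one. Hence
$$\kappa_n(\text{arid})\ge(m+1)^{3(n-3m-2)}=2^{3n\log n-O(n\log\log n)}.$$

For MArGs, omit $T$ and the labels $j_x$. Replace the edges at $a$ by $a\to v$ for all $v\notin\{a,b\}$. Now $a$ has no siblings, so the graph is arid by the same argument, and there is no $\{a,b\}$-rooted set. Lemmas 2 and 7 still recover $i_x$ and $k_x$. Hence
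$$\kappa_n(\text{MArG})\ge(m+1)^{2(n-2m-2)}=2^{2n\log n-O(n\log\log n)}.$$
Together with (3), this proves the third and fourth rows of Table 1.

## 5. Bow-Free and General Graphs

Here the upper bounds are easy. There are at most $n!\,4^{\binom n2}$ ADMGs. A non-saturated BAP can be extended by bidirected edges until just one pair is nonadjacent, and the resulting model has codimension one. So every BAP coatom is represented by one of at most $n^2\,n!\,2^{\binom n2}$ graphs.

For the lower bounds, Lemma 2 is not available once bows are allowed. Instead we attach ten nodes to a dense graph so that exactly one constraint results, and recover the graph from that constraint.

### 5.1. A Family of Graphs with One Constraint

Let $N=n-10$, and order the nodes as $1,\dots,N,c_1,\dots,c_8,b,a$. Let $L=\lceil\gamma\log n\rceil$ for a sufficiently large absolute constant $\gamma$. Put
$$C=\{c_1,\dots,c_8\},\qquad Q_j=\{v:L<v\le N,\ v\equiv j \pmod 8\}.$$

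We specify a graph by giving $P_v$ and $Y_v$ for each node. Each node $v$ is a sibling of every earlier node outside $Y_v$, except that $a$ and $b$ are not siblings.

- For $v\le L$ and for $v=a$, take $P_v=Y_v=\emptyset$.
- For $v=c_j$, take $P_v=Y_v=Q_j$.
- For $v=b$, take $P_v=Y_v=C$.
- For $L<v\le N$, take any $P_v,Y_v\subseteq\{1,\dots,v-1\}$ of equal size.

The only unused pair is $\{a,b\}$. The graph is a BAP if $P_v=Y_v$ for all $v$. We call the graph *good* if the following two conditions hold.

**(G1)** For $L<v\le N$, the bidirected edges contain a perfect matching between $Y_v\setminus P_v$ and $P_v\setminus Y_v$.

**(G2)** For $L<y<v\le N$, we have $|P_y\setminus P_v|\ge y/8+2$.

**Lemma 8** *The model of a good graph has codimension one. Good graphs with the same algebraic model have the same function $r_b$.*

**Proof** Consider symmetric matrices supported on the diagonal and the bidirected edges. On this space, the minor with rows $Y_v$ and columns $P_v$ is a nonzero polynomial. To see this, put ones on the diagonal and on the matching from (G1), and zeros elsewhere. The submatrix is then a permutation matrix. When $P_v=Y_v$, no matching is needed.

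Choose a positive definite $\Sigma_0$ in this space for which all these minors are nonzero. It lies in $\mathcal M(G)$, with $\Lambda=0$. By induction, (2) has the unique solution $r_v=e_v$ at $\Sigma_0$. So $\Sigma_0\in U$, and Lemma 1 gives codimension one.

Since $r_a=e_a$, the constraint reads
$$\sigma_{ab}=h_G(\Sigma),\qquad h_G(\Sigma)=-\sum_{c\in C}(r_b)_c\,\sigma_{ca}.$$
Neither $r_b$ nor $U$ involves column $a$ of $\Sigma$.

Let $G'$ be a good graph with the same algebraic model. Take a generic $\Sigma$ near $\Sigma_0$, and replace $\sigma_{ab}$ by $h_G(\Sigma)$. The result is in $\mathcal M(G)$, so Lemma 1 for $G'$ gives $h_G(\Sigma)=h_{G'}(\Sigma)$. Thus $h_G=h_{G'}$ as rational functions. Comparing the coefficients of $\sigma_{ca}$ shows that $r_b$ is the same for both graphs. ∎

### 5.2. Recovering the Graph from its Constraint

We now regard each $E(Q)$ as a function of generic $\Sigma$. The next lemma lets us work backwards through the recursion (2).

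**Lemma 9** *Let $v\in Q$ and $E^-=E(\{y\in Q:y<v\})$. Suppose that the vectors $e_p$, $p\in P_v$, are linearly independent modulo $E^-$ for generic $\Sigma$. Then the function $E(Q)$ determines the functions $E(Y_v)$ and $E^-+\operatorname{span}\{e_p:p\in P_v\}$.*

**Proof** The space $E^-$ consists of the vectors in $E(Q)$ that vanish from position $v$ onwards. The coset $r_v+E^-$ consists of those whose last nonzero entry is a $1$ in position $v$. So both are determined.

Let $\xi=(\sigma_{uv})_{u<v}$. Let $R$ have columns $r_y$, $y\in Y_v$, restricted to the positions before $v$, and let $J$ have columns $e_p$, $p\in P_v$. Solving (2) gives
$$r_v=e_v-J\,\Gamma_v^{-1}R^T\xi.$$
The objects $E^-$, $R$ and $\Gamma_v$ depend only on the covariances among nodes before $v$. Fix those covariances generically and vary $\xi$. We then know the linear map
$$\xi\mapsto J\,\Gamma_v^{-1}R^T\xi \pmod{E^-}.$$
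Since $R^T$ is surjective, the image of this map is $(E^-+\operatorname{span}\{e_p:p\in P_v\})/E^-$. By the independence assumption, its kernel is $\ker R^T$. This kernel determines the column space $E(Y_v)$ of $R$. ∎

**Proposition 10** *Distinct good graphs have distinct algebraic models.*

**Proof** By Lemma 8, the model determines $E(\{b\})$. Lemma 9 with $Q=\{b\}$ then gives $E(C)$.

Next apply Lemma 9 with $Q=C$ and $v=c_j$. Its hypothesis holds because every nonzero vector of $E(C)$ has a nonzero entry in $C$, whereas the $e_p$ with $p\in Q_j$ do not. We obtain $E(Q_j)$ for each $j$.

Now fix $v\in Q_j$ and any $u<v$. We claim that the vectors
$$e_p\quad(p\in P_v\cup\{u\}),\qquad r_y\quad(y\in Q_j,\ y<v)\tag{4}$$
are linearly independent for generic $\Sigma$.

Go through these $y$ in increasing order, and choose distinct nodes $p(y)\in P_y\setminus(P_v\cup\{u\})$. This is possible because (G2) leaves at least $y/8+1$ candidates, and at most $y/8$ nodes have been chosen before. Consider the minor of $I-\Lambda$ with rows $p(y)$ and columns $y$. Its expansion contains the monomial $\prod_y\lambda_{p(y)y}$ exactly once, so it is a nonzero polynomial.

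This minor is therefore nonzero at some parameters with $\phi(\Lambda,\Omega)\in U$, where the residuals are the columns of $I-\Lambda$. The selected rows avoid $P_v\cup\{u\}$, which proves the claim.

So Lemma 9 applies with $Q=Q_j$. It gives $E(Y_v)$, and $Y_v$ is the set of positions that occur as the last nonzero position of a vector in this space. It also gives $E^-+\operatorname{span}\{e_p:p\in P_v\}$. By (4), for generic $\Sigma$ this space contains $e_u$ iff $u\in P_v$. We have recovered $P_v$ and $Y_v$ for all $L<v\le N$, and hence the graph. ∎

### 5.3. Counting the Good Graphs

Independently for each $v$ with $L<v\le N$, draw $Y_v$ uniformly from the subsets of $\{1,\dots,v-1\}$. Then draw $P_v$ uniformly from the subsets of size $|Y_v|$. Note that $P_v$ is itself uniform over all subsets. We show that the graph is good with probability tending to one.

*Condition (G2).* For $y<v$, the size $|P_y\setminus P_v|$ is binomial with parameters $y-1$ and $1/4$. For large $n$ we have $y/8+2\le 3(y-1)/16$. By Hoeffding's inequality, (G2) fails with probability at most $n^2e^{-L/128}$.

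*Condition (G1).* Call $v$ *typical* if $\binom{v-1}{|Y_v|}\ge 2^{v-1}/n^3$. Each of the at most $n$ sizes that violate this has probability less than $n^{-3}$. So $v$ is typical with probability at least $1-n^{-2}$. Each typical value of $(P_v,Y_v)$ has probability at most
$$n^3\,4^{-(v-1)},\tag{5}$$
which is $n^3$ times its probability for two independent uniform sets.

Let $s=|Y_v\setminus P_v|=|P_v\setminus Y_v|$. By (5) and Hoeffding's inequality, the probability that $v$ is typical and $s<(v-1)/8$ is at most $n^3e^{-L/32}$.

Condition on $(P_v,Y_v)$ with $s\ge(v-1)/8\ge L/8$. The bidirected edges between the two sets are decided by the $Y_w$ with $w<v$. They are present independently, each with probability at least $1/2$. By Hall's theorem, if there is no perfect matching, then for some $i$ there are $i$ nodes on one side and $s+1-i$ on the other with no edge between them. By symmetry we may take $i\le(s+1)/2$. So the probability of this event is at most
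$$2\sum_{i=1}^{\lceil s/2\rceil}s^{2i}\,2^{-is/2}\le2\sum_{i\ge1}\bigl(n^2\,2^{-L/16}\bigr)^i.$$

For sufficiently large $\gamma$, each of these failure probabilities is $O(n^{-2})$. A union bound over $v$ shows that, for large $n$, the graph is good and all $v$ are typical with probability at least $1/2$. By (5), Lemma 8 and Proposition 10,
$$\kappa_n(\text{ADMG})\ge\frac12\prod_{v=L+1}^{N}\frac{4^{v-1}}{n^3}=2^{n^2-O(n\log n)}.$$

For BAPs, draw $P_v=Y_v$ uniformly. Then (G1) is trivial, and the bound for (G2) is unchanged. Hence
$$\kappa_n(\text{BAP})\ge\frac12\prod_{v=L+1}^{N}2^{v-1}=2^{n^2/2-O(n)}.$$
This completes the proof of Theorem 3. ∎

The last row of Table 1 also settles the growth rate of the whole ADMG poset.

**Corollary 11** *ADMGs on $n$ nodes define $2^{n^2+O(n\log n)}$ distinct algebraic models. Only a fraction $2^{-\Omega(n^2)}$ of these are models of BAPs.*

**Proof** The number of models lies between $\kappa_n(\text{ADMG})$ and $n!\,4^{\binom n2}$. There are at most $n!\,3^{\binom n2}$ BAPs. ∎

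## 6. Discussion and Conclusion

We determined the growth of the number of necessary equality constraints for the seven classes considered by Van Ommen and Roelfsema (2026). Apart from DAGs and MAGs, no two classes have the same rate.

The counts can be read as description lengths. A MArG parametrizes a Gaussian nested Markov model (Shpitser et al., 2018), and one with a single constraint can be named with $(2+o(1))\,n\log n$ bits, which is optimal. Dropping maximality raises the constant from 2 to 3, because the two ends of the missing edge can then have unrelated reductions. Dropping aridity changes the order of growth. For ADMGs, every notation for the necessary constraints must use $(1-o(1))\,n^2$ bits for almost all of them, which is as much as it takes to write down a graph.

Our results concern equality constraints on the covariance matrices of acyclic linear models. They count the constraints that are necessary, and do not address whether these constraints suffice to describe every model in a class. We have also not determined the second-order terms in the last four rows of Table 1. For MArGs, a normal form for the order and reduction in Lemma 5 might give an exact count, and with it a way to list each constraint once.
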